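# Correlated sparse regression: statistical query and low-degree lower bounds beyond the quadratic barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening methods for sparse regression assume that relevant features are visible through their correlations with the response, possibly after decorrelation. We show that dropping such assumptions has a polynomial cost in sample size for statistical query algorithms and low-degree tests. We construct Gaussian designs with sparsity $s$ and $s^{O(1)}$ features on which best subset selection needs $O(s\log s)$ samples. On these designs, statistical query algorithms with polynomially many queries cannot asymptotically beat the zero predictor at sample size $s^{1.54}$, even when the covariance is known. When it is unknown, the bound rises to $s^{3.08}$. The same exponents hold for low-degree tests on designs with quasi-polynomially many features. To our knowledge, earlier bounds of this kind stop at $s^2$ and require an unknown covariance.

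## 1 Introduction

When a dataset has far more features than samples, it is natural to discard most of the features before fitting a model. Yang, Mahoney, Saunders and Sun [21] use this idea for feature-distributed regression. Each machine screens its features by marginal correlation, and the survivors are cleaned by a sketched Newton method. Their guarantee rests on the conditions of Fan and Lv [8], which require every relevant feature to be correlated with the response. Methods such as HOLP [19] and DECO [18] aim to avoid this requirement by first decorrelating the features. In this paper, we ask whether any efficient form of preprocessing and fitting can handle every design at nearly the optimal sample size.

We study the model

$$
x\sim\mathcal N(0,\Sigma),\qquad y=x^T\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2), \tag{1}
$$

where $\beta^*\in\mathbb R^D$ is $s$-sparse and $\epsilon$ is independent of $x$. The data $(\mathbf X,\mathbf y)$ consist of $N$ independent samples. A predictor is any measurable function $f$, and its error is

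$$
\mathsf{err}(f)=\mathbb E\,(f(x)-x^T\beta^*)^2 .
$$

For every $\Sigma$, best subset selection has error $O(\sigma^2s\log D/N)$ with high probability once $N\gtrsim s\log D$ [17]. Any obstacle above this sample size is therefore computational.

If $\Sigma=I$, some feature explains a $1/s$ fraction of the signal variance. One might hope that a suitable expansion of the features restores this property for every $\Sigma$. We show that it does not. Let

$$
\gamma_*=\log_3(2e)=1.541\ldots,
$$

and fix $\gamma\in(1,\gamma_*)$ and any constant signal-to-noise ratio. For infinitely many $s$, we construct ill-conditioned instances of (1) with the following properties.

- **Screening.** Among any polynomial number of derived features, linear or not, chosen with full knowledge of $\Sigma$, with high probability none has squared correlation above $s^{-\gamma}$ with the response.
- **Known covariance.** At sample size $s^{\gamma}$, statistical query algorithms with polynomially many queries cannot asymptotically improve on the zero predictor.
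- **Unknown covariance.** On a second family of instances, the same is true at sample size $s^{2\gamma}$. In particular, $s^3$ samples are not enough for such algorithms.

These results hold with $D\le s^{O(1)}$. With $\log D\le(\log s)^{O(1)}$, we also show that polynomials of degree $(\log D)^{1+c}$ cannot detect the signal at these sample sizes. The bounds are unconditional within these two models of computation. They do not cover all polynomial-time algorithms.

**Related work.** Sparse regression is hard under complexity assumptions when the output must be sparse [22, 10]. There are also strong lower bounds for particular estimators, including separable penalties [23] and the preconditioned lasso [11].

For unrestricted predictors, the closest results are those of Buhai, Ding and Tiegel [4] and Kelner, Koehler, Meka and Rohatgi [13]. They give evidence that about $s^2$ samples are needed, by hiding a sparse negative spike in the covariance. Their instances become easy when $\Sigma$ is revealed. Chandrasekaran, Meka and Stavropoulos [5], who give an efficient algorithm for random supports, point out that the known general lower bounds stop at this quadratic level. Kelner et al. [12] study feature expansions for known $\Sigma$ and give efficient ones when $\Sigma$ has few outlying eigenvalues. For well-conditioned feature-distributed problems, see also [6].

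We borrow the negative spike from [4, 13]. Our moment calculations follow the ideas of [7, 3, 14]. The new ingredient is the signal, which has sparsity $s$ but is as hard to correlate with as a vector of sparsity $s^{\gamma}$ in an orthonormal design. It is built from a higher-order version of a tensor that Strassen used for fast matrix multiplication [15].

## 2 A family of hard designs

The features in our designs are indexed by rank-one tensors. The construction has two stages.

1. **Compression stage:** find a tensor that is a short combination of rank-one tensors, yet is nearly orthogonal to all of them.
2. **Hiding stage:** move it by a random transformation that has far more entropy than any one feature.

For a tensor $A$ of order $n$, let $\|A\|$ be its Euclidean norm and

$$
\|A\|_{\rm sp}=\max_{\|x_i\|=1}\langle A,x_1\otimes\cdots\otimes x_n\rangle .
$$

The Kronecker product $A\boxtimes B$ of two tensors of order $n$ is $A\otimes B$ with corresponding modes merged. It again has order $n$.

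**Compression.** Fix $n\ge3$, and let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Define the unit tensor

$$
T=\frac1{\sqrt{2(n-1)}}\sum_{a=1}^2\sum_{i=1}^{n-1}e_0^{\otimes(i-1)}\otimes e_a\otimes e_0^{\otimes(n-1-i)}\otimes e_a .
$$

Let $T_p=T^{\boxtimes p}$. Each of its $n$ modes is $(\mathbb R^3)^{\otimes p}$. Let $\mathcal A_p$ be the set of vectors $u_1\otimes\cdots\otimes u_p$ such that, for some $z\in\{1,\dots,np\}$, every $u_k$ belongs to

$$
\{e_0,\ e_0+ze_1,\ e_0+ze_2,\ e_1,\ e_2,\ e_1+e_2\}.
$$

This set has at most $np\,6^p$ elements and is invariant under permutations of the $p$ factors. Its elements are nonzero integer vectors of $\ell_1$ norm at most $(1+np)^p$.

**Lemma 2.1.** *Let $s_0=np\,3^p$ and $\mu_n=\frac12\big(1-\frac1{n-1}\big)^{n-2}$. Then:*

1. *$T_p$ is a linear combination of at most $s_0$ tensors $a_1\otimes\cdots\otimes a_n$ with $a_i\in\mathcal A_p$;*
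2. *$\|T_p\|=1$ and $\|T_p\|_{\rm sp}^2\le\mu_n^p$.*

Since $\mu_n\to1/(2e)$, each Kronecker factor roughly triples the sparsity and divides the squared correlation by almost $2e$. This is the source of $\gamma_*$.

**Hiding.** Each design below specifies a fixed dictionary of $D$ tensors in a Euclidean space $\mathcal H$, and a random unit vector $v\in\mathcal H$.

*Design A.* The dictionary consists of all $a_1\otimes\cdots\otimes a_n$ with $a_i\in\mathcal A_p$. Let $\pi_1,\dots,\pi_n$ be independent uniform permutations of the $p$ factors, and set

$$
v=(\pi_1\otimes\cdots\otimes\pi_n)T_p,\qquad s=s_0 .
$$

*Design B.* Fix $\lambda>0$ and put $m=3^p$, $r=8m^2$ and $L=\lceil e^{\lambda p}\rceil$. The dictionary consists of all tensor products of $nL$ nonzero vectors in $\mathbb Z^r$ whose entries have absolute value at most $(1+np)^p$. A *random frame* is a uniform matrix $H\in\{\pm r^{-1/2}\}^{r\times m}$, conditioned on $\|H^TH-I\|_{\rm op}\le\frac12$. A *block* is the unit vector in the direction of $(H_1\otimes\cdots\otimes H_n)T_p$, for independent random frames $H_i$. Let $v$ be the tensor product of $L$ independent blocks, and set $s=s_0^L$.

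Let $\Phi$ be the matrix whose columns are the normalized dictionary elements. In both designs $v$ takes finitely many values, and by Lemma 2.1 each is an $s$-sparse combination of columns of $\Phi$.

---

**Algorithm 1** Generating an instance

**Input:** $\sigma\in(0,1)$ and $\eta\in(0,1]$. Put $\theta=\sqrt{1-\sigma^2}$.

1. Draw $v$, choose an $s$-sparse $b$ with $\Phi b=v$, and set $\beta^*=\theta b/\eta$.
2. For each sample, draw $h\sim\mathcal N(0,I_{\mathcal H})$ and set $g=h-(1-\eta)\langle h,v\rangle v$.
3. Output $x=\Phi^Tg$ and $y=x^T\beta^*+\epsilon$.

---

This is model (1) with

$$
\Sigma=\Phi^T\big(I-(1-\eta^2)vv^T\big)\Phi .
$$

We have $x^T\beta^*=\theta\langle h,v\rangle$, so $y$ has unit variance and the zero predictor has error $\theta^2$. When $\eta=1$, the covariance does not depend on $v$ and may be given to the algorithm.

We write $P_v$ for the law of $(g,y)$ given $v$. The null law $P_0$ is the standard Gaussian law of $(g,y)$, under which $y$ is independent of the features.

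## 3 Theoretical properties of the designs

We first recall the statistical query model [9], which describes algorithms that use the data through averages. A query is a function $q(x,y)\in[0,1]$. If its mean is $\bar q$, the oracle $\mathsf{VSTAT}(N)$ may return any number within

$$
\max\Big\{\tfrac1N,\ \sqrt{\bar q(1-\bar q)/N}\Big\}
$$

of $\bar q$. This is the accuracy afforded by $N$ samples. Queries may be adaptive, and computation between queries is unrestricted.

All our lower bounds follow from one condition.

**Condition 3.1** (Small overlap). *For an even integer $\ell$ and some $\alpha\in(0,1)$, two independent copies $v,v'$ satisfy $\mathbb E\langle v,v'\rangle^\ell\le\alpha^\ell$.*

**Lemma 3.2.** *For every $\gamma'\in(0,\gamma_*)$ there are $n,\lambda$ and constants $c_0,C>0$ such that, for all large $p$, both designs satisfy Condition 3.1 with $\alpha=s^{-\gamma'}$. Moreover:*

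- *in Design A, $D\le s^C$ and $\ell\ge c_0\log\log D$;*
- *in Design B, $\log D\le(\log s)^C$ and $\ell\ge(\log D)^{1+c_0}$.*

**Proposition 3.3.** *Assume Condition 3.1 with $\ell\ge24$, and assume $\eta\sigma^2\ge\alpha$. Put $\delta=\eta^2\alpha+2\alpha^2$, and suppose $2N\delta\le1$.*

1. *For every algorithm making at most $Q$ queries, there is a valid $\mathsf{VSTAT}(N)$ oracle under which its output satisfies $\mathsf{err}(f)\ge\theta^2-4N^{-1/4}$ with probability at least $1-(Q+1)(2N\delta)^{\ell/8}$. The probability is over $v$ and the algorithm's randomness.*
2. *Every polynomial $F$ of degree at most $\ell$ in $N$ samples satisfies*
$$
(\mathbb EF-\mathbb E_0F)^2\le(e^{N\delta}-1)\operatorname{Var}_0F,
$$
*where $\mathbb E$ also averages over $v$, and the subscript $0$ refers to the null.*

For $\eta=1$ we have $\delta\le3\alpha$. For $\eta=\sqrt\alpha$ we have $\delta=3\alpha^2$, which doubles the exponent. This gives our main result.

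**Theorem 3.4.** *Fix $\gamma\in(1,\gamma_*)$ and $\sigma\in(0,1)$. Take the designs of Lemma 3.2 for some $\gamma'\in(\gamma,\gamma_*)$, and consider either of the following families:*

- *known covariance: $\eta=1$ and $N=\lfloor s^\gamma\rfloor$;*
- *unknown covariance: $\eta=s^{-\gamma'/2}$ and $N=\lfloor s^{2\gamma}\rfloor$.*

*There is $c>0$ such that the following hold as $p\to\infty$, with*

$$
Q=D^{c\log\log D}\ \text{ in Design A},\qquad Q=\exp\big((\log D)^{1+c}\big)\ \text{ in Design B}.
$$

1. *For every algorithm making at most $Q$ queries, there is a valid $\mathsf{VSTAT}(N)$ oracle under which $\mathsf{err}(f)\ge\mathsf{err}(0)-o(1)$ with probability $1-o(1)$.*
2. *In Design B, every polynomial $F$ of degree at most $(\log D)^{1+c}$ in $N$ samples satisfies $|\mathbb EF-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$.*

In both designs $s\log D=s^{1+o(1)}$, so best subset selection has vanishing error at these sample sizes. The second conclusion is the usual low-degree criterion for hardness of detection [14].

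The dictionary need not be linearly dependent. Replace its $j$-th column $\phi_j$ by $(\phi_j,\zeta e_j)/\sqrt{1+\zeta^2}\in\mathcal H\oplus\mathbb R^D$, keep the coefficients $b$, and renormalize $v$. Since $v$ takes finitely many values, Condition 3.1 holds with $2\alpha$ for small $\zeta$. The factor $2$ is absorbed by decreasing $\gamma'$ slightly. Thus $\Sigma$ may be taken positive definite.

**Consequences for screening.** The next two statements do not involve a query model. The first concerns features derived from the covariance.

**Corollary 3.5.** *In the known-covariance family of Theorem 3.4, let $\psi_1(x),\dots,\psi_J(x)$, with $J\le Q$, be any functions of unit variance chosen independently of $v$. With probability $1-o(1)$,*

$$
\max_{j\le J}\operatorname{corr}(\psi_j(x),y)^2\le s^{-\gamma}.
$$

The second allows unlimited preprocessing of the observed design. It covers every screening score that is linear in $\mathbf y$, including those of SIS and HOLP and the marginal scores after DECO's decorrelation.

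**Corollary 3.6.** *In the known-covariance family of Design B, let $a_1,\dots,a_J\in\mathbb R^N$, with $3\le J\le Q$, be unit vectors that are arbitrary measurable functions of $\mathbf X$. For an absolute constant $C_1$,*

$$
\mathbb E\max_{j\le J}|a_j^T\mathbf y|\le C_1\sqrt{\log J}.
$$

The right side is the usual bound for pure noise, and it is polylogarithmic in $s$. For $\Sigma=I$ at the same sample size, some normalized SIS score is of order at least $s^{(\gamma-1)/2}$.

## 4 Proofs

We write $\|Z\|_{L^k}=(\mathbb E|Z|^k)^{1/k}$ and $\rho=\langle v,v'\rangle$. Condition 3.1 gives $\|\rho\|_{L^k}\le\alpha$ for all $k\le\ell$.

### 4.1 Proof of Lemma 2.1

Consider the tensor-valued polynomial

$$
P(z)=\sum_{a=1}^2(e_0+ze_a)^{\otimes(n-1)}\otimes e_a-e_0^{\otimes(n-1)}\otimes(e_1+e_2).
$$

Its constant term vanishes, and its linear coefficient is $\sqrt{2(n-1)}\,T$. Hence $z^{-p}P(z)^{\boxtimes p}$ is a polynomial of degree less than $np$ whose value at zero is a nonzero multiple of $T_p$. By interpolation, as in [2], this value is a linear combination of the values at $z=1,\dots,np$. Each of those expands into $3^p$ rank-one tensors with factors in $\mathcal A_p$. This proves part 1.

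For part 2 we use Banach's theorem [1]: a symmetric tensor $S$ of order $k$ satisfies $\|S\|_{\rm sp}=\max_{\|x\|=1}|\langle S,x^{\otimes k}\rangle|$. Put $k=n-1$. Contracting the last mode of $T$ with a unit vector gives the symmetric tensor

$$
\frac1{\sqrt{2k}}\sum_{i=1}^ke_0^{\otimes(i-1)}\otimes u\otimes e_0^{\otimes(k-i)},\qquad u\perp e_0,\quad\|u\|\le1 .
$$

As in the familiar calculation for the W state [20], it follows that

$$
\|T\|_{\rm sp}^2\le\frac k2\max_{0\le t\le1}t(1-t)^{k-1}=\frac12\Big(1-\frac1k\Big)^{k-1}=\mu_n .
$$

The spectral norm is submultiplicative when one factor has nonnegative entries [24]. To see this, let $A$ be nonnegative and write unit vectors as $x_i=\sum_je_j\otimes x_{ij}$. Then

$$
\langle A\boxtimes B,x_1\otimes\cdots\otimes x_n\rangle
\le\|B\|_{\rm sp}\sum_{j_1,\dots,j_n}A_{j_1\cdots j_n}\prod_i\|x_{ij_i}\|
\le\|B\|_{\rm sp}\|A\|_{\rm sp}.
$$

Since $T$ is nonnegative, induction gives $\|T_p\|_{\rm sp}^2\le\mu_n^p$. The Euclidean norm is multiplicative, so $\|T_p\|=1$. ∎

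### 4.2 Proof of Lemma 3.2

Choose $n$ large and then $\lambda$ small so that

$$
\log(1/\mu_n)-\tfrac32n\lambda>\gamma'\log3 . \tag{2}
$$

**Design A.** Let $\ell$ be the largest even integer with $3^\ell\le p$. Let $\Pi=\mathbb E\,\pi^{\otimes\ell}$ for a uniform permutation $\pi$. It is the orthogonal projection onto the invariant vectors of $((\mathbb R^3)^{\otimes p})^{\otimes\ell}$.

The standard basis of this space is indexed by $\ell\times p$ arrays over $\{0,1,2\}$, and $\pi$ permutes their columns. The rank of $\Pi$ is the number of orbits, which is

$$
\binom{p+3^\ell-1}{p}\le4^p .
$$

By independence,

$$
\mathbb E\rho^\ell=\big\|\mathbb E\,v^{\boxtimes\ell}\big\|^2=\big\|\Pi^{\otimes n}T_{p\ell}\big\|^2 .
$$

The range of $\Pi^{\otimes n}$ has an orthonormal basis of at most $4^{pn}$ rank-one tensors. By Lemma 2.1, each has squared inner product at most $\mu_n^{p\ell}$ with $T_{p\ell}$. Therefore

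$$
\|\rho\|_{L^\ell}\le(4^{n/\ell}\mu_n)^p .
$$

Since $\ell\to\infty$ and $s=np\,3^p$, inequality (2) shows that this is at most $s^{-\gamma'}$ for large $p$. Finally, $D\le(np\,6^p)^n\le s^{2n}$, so $\log\log D\le\log p+O(1)=O(\ell)$.

**Design B.** Let $\ell=rL^3$, which is even. Before conditioning, a frame satisfies

$$
\mathbb E\|H^TH-I\|_F^2=m(m-1)/r\le1/8 .
$$

By Markov's inequality, the conditioning event has probability at least $1/2$.

We first bound the moments of $\|H^TH'\|_F$ for two independent frames. Fix $H$, and for now let $H'$ be unconditioned. Then $\|H^TH'\|_F=\|A\xi\|$, where $\xi$ is a vector of independent signs and $A$ has $m^2$ rows and satisfies $\|A\|_{\rm op}^2\le3/(2r)$. Put $Y=r\|A\xi\|^2/6$, and let $w\sim\mathcal N(0,I_{m^2})$. Using $\cosh t\le e^{t^2/2}$,

$$
\mathbb Ee^Y=\mathbb E\exp\big(\sqrt{r/3}\,\langle w,A\xi\rangle\big)
\le\mathbb E\exp\big(r\|A^Tw\|^2/6\big)
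\le\mathbb Ee^{\|w\|^2/4}=2^{m^2/2}.
$$

Conditioning $H'$ at most doubles this expectation, so for random frames $\mathbb Ee^Y\le e^{m^2}$. Hence $\mathbb E(Y-m^2)_+^k\le k!$ for every integer $k\ge1$, which gives $\|Y\|_{L^k}\le m^2+k$. Taking $k=\ell/2\ge m^2$ yields

$$
\big\|\,\|H^TH'\|_F\big\|_{L^\ell}\le\sqrt{6\ell/r}=\sqrt{6L^3}. \tag{3}
$$

Next, for any $m\times m$ matrices $A_1,\dots,A_n$, Lemma 2.1 gives

$$
\big|\langle T_p,(A_1\otimes\cdots\otimes A_n)T_p\rangle\big|
=\big|\langle T_{2p},\operatorname{vec}A_1\otimes\cdots\otimes\operatorname{vec}A_n\rangle\big|
\le\mu_n^p\prod_i\|A_i\|_F .
$$

A block has norm at least $2^{-n/2}$ before normalization. Two independent blocks $u,u'$ therefore satisfy

$$
|\langle u,u'\rangle|\le2^n\mu_n^p\prod_i\|H_i^TH_i'\|_F .
$$

By (3) and the independence of all the frames,

$$
\|\rho\|_{L^\ell}\le\big(\mu_n^p(24L^3)^{n/2}\big)^L .
$$

Since $\log L=\lambda p+o(1)$ and $s=(np\,3^p)^L$, inequality (2) shows that this is at most $s^{-\gamma'}$ for large $p$.

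It remains to count features. For large $p$,

$$
\log D\le nLr\log\big(2(1+np)^p+1\big)\le rL^2\le L^{C},\qquad C=3+3/\lambda,
$$

because $r=8\cdot9^p\le8L^{3/\lambda}$. Since $L\le\log s$, we obtain $\log D\le(\log s)^C$. Also, $\ell\ge L\log D\ge(\log D)^{1+1/C}$. ∎

### 4.3 Proof of Proposition 3.3

The features are a fixed linear function of $g$. It is therefore enough to prove both claims for algorithms and polynomials that have access to $(g,y)$.

**Likelihood ratios.** Let $\Lambda_v=dP_v/dP_0$. Under both laws, the component of $g$ orthogonal to $v$ is standard Gaussian and independent of $(\langle g,v\rangle,y)$. So $\Lambda_v$ is a fixed function of this pair.

Let $U$ have columns $(v,0)$ and $(0,1)$. The covariance of $P_v$ is $I+M_v$, where

$$
M_v=UBU^T,\qquad B=\begin{pmatrix}\eta^2-1&\eta\theta\\ \eta\theta&0\end{pmatrix}.
$$

For $R=\operatorname{diag}(\rho,1)$, direct calculation gives $\det(I+BR)=1-t_1\rho$ and $\det(I-BR)=1-t_2\rho$, where

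$$
t_1=1-\eta^2\sigma^2,\qquad t_2=\eta^2(1+\theta^2)-1 .
$$

Both numbers lie in $(-1,1)$. Taking $\rho=1$ shows that $I\pm B$ are positive definite, so $\Lambda_v\in L^2(P_0)$. Gaussian integration now gives

$$
1+K(\rho):=\mathbb E_0[\Lambda_v\Lambda_{v'}]=\det(I-M_vM_{v'})^{-1/2}
=\big[(1-t_1\rho)(1-t_2\rho)\big]^{-1/2}. \tag{4}
$$

Expand $\Lambda_v$ in the orthonormal Hermite polynomials $h_k$:

$$
\Lambda_v=\sum_{k\ge0}h_k(\langle g,v\rangle)f_k(y). \tag{5}
$$

Here $f_0=1$, because $y$ has the same law under $P_v$ and $P_0$. Hence

$$
K(\rho)=\sum_{k\ge1}w_k\rho^k,\qquad w_k=\mathbb Ef_k(y)^2\ge0 .
$$

Formula (4) gives $w_1=(t_1+t_2)/2=\eta^2\theta^2$. Comparing coefficients with $(1-\rho)^{-1}$ gives $w_2\le1$. Since $1-t_2\ge\sigma^2$, we also have $K(1)\le1/(\eta\sigma^2)\le1/\alpha$. Thus

$$
|K(\rho)|\le\eta^2|\rho|+\rho^2+|\rho|^3/\alpha .
$$

In particular,

$$
K(\alpha)\le\delta,\qquad\|K(\rho)\|_{L^j}\le\delta\quad\text{for }1\le j\le\ell/3. \tag{6}
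$$

**Statistical queries.** Let $j$ be the largest even integer not exceeding $\ell/3$, so that $j\ge\ell/4$. Fix a query $q$ with null mean $q_0$ and null variance $V$, and put $\Delta_v=\mathbb E_{P_v}q-q_0$. By the Cauchy–Schwarz inequality in $L^2(P_0^{\otimes j})$ and (6),

$$
\mathbb E_v\Delta_v^j=\big\langle(q-q_0)^{\otimes j},\ \mathbb E_v(\Lambda_v-1)^{\otimes j}\big\rangle
\le V^{j/2}\big(\mathbb EK(\rho)^j\big)^{1/2}\le(V\delta)^{j/2}.
$$

So, except with probability $(2N\delta)^{\ell/8}$,

$$
\Delta_v^2\le V/(2N). \tag{7}
$$

Let $\bar q=\mathbb E_{P_v}q$. We have $V\le q_0(1-q_0)\le\bar q(1-\bar q)+|\Delta_v|$. Hence (7) implies

$$
\Delta_v^2\le\max\{\bar q(1-\bar q),|\Delta_v|\}/N,
$$

so $q_0$ is a valid answer under $P_v$.

Let the oracle return $q_0$ whenever it is valid, and $\bar q$ otherwise. Fix the algorithm's random seed and run it with null answers. This determines at most $Q$ queries and a predictor $f$, none of which depends on $v$. Append the query

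$$
q^*(x,y)=\tau^{-1}\min\{(y-f(x))^2,\tau\},\qquad\tau=N^{1/4}.
$$

With the probability stated in the proposition, (7) holds for all these queries. On this event, the algorithm outputs $f$ under $P_v$.

Under the null, $y$ is independent of $x$, and $|y-t|$ stochastically dominates $|y|$ for every $t$. Therefore

$$
\tau\,\mathbb E_0q^*\ge\mathbb E\min\{y^2,\tau\}\ge1-3/\tau .
$$

By (7), $\mathbb E_{P_v}q^*\ge\mathbb E_0q^*-N^{-1/2}$. We conclude that

$$
\mathsf{err}(f)+\sigma^2=\mathbb E_{P_v}(y-f(x))^2\ge\tau\,\mathbb E_{P_v}q^*\ge1-4N^{-1/4}.
$$

Averaging over the seed proves part 1.

**Polynomials.** Multiply the expansions (5) for the $N$ samples. Let $\Lambda_{v,k}$ collect the terms whose Hermite degrees sum to $k$. Then $\Lambda_{v,0}=1$, and $\Lambda_{v,k}$ is orthogonal to every polynomial of degree less than $k$. Terms with different $k$ are orthogonal, and

$$
\langle\Lambda_{v,k},\Lambda_{v',k}\rangle=W_k\rho^k,
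$$

where $W_k\ge0$ is the coefficient of $\rho^k$ in $(1+K(\rho))^N$. If $F$ has degree at most $\ell$, then

$$
\mathbb EF-\mathbb E_0F=\Big\langle F-\mathbb E_0F,\ \sum_{k=1}^\ell\mathbb E_v\Lambda_{v,k}\Big\rangle .
$$

The squared norm of the second argument is

$$
\sum_{k=1}^\ell W_k\,\mathbb E\rho^k\le\sum_{k\ge1}W_k\alpha^k=(1+K(\alpha))^N-1\le e^{N\delta}-1 .
$$

The Cauchy–Schwarz inequality proves part 2. ∎

### 4.4 Proofs of Theorem 3.4 and its corollaries

**Theorem 3.4.** Put $\varepsilon=\gamma'-\gamma$ and $\alpha=s^{-\gamma'}$. In both families, for large $p$, we have $\ell\ge24$, $\eta\sigma^2\ge\alpha$ and

$$
2N\delta\le6s^{-\varepsilon}\le s^{-\varepsilon/2}.
$$

Choose $c\le\min\{c_0,\ \varepsilon c_0/(32C)\}$. In Design A, Lemma 3.2 gives $Q\le s^{\varepsilon\ell/32}$. In Design B, it gives $Q\le e^\ell$, which is also at most $s^{\varepsilon\ell/32}$ for large $p$. The failure probability in Proposition 3.3 is thus at most $2s^{-\varepsilon\ell/32}=o(1)$. This proves part 1. Part 2 follows because $N\delta\to0$ and $(\log D)^{1+c}\le\ell$. ∎

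**Corollary 3.5.** For every fixed $u\in\mathcal H$ with $\|u\|\le1$,

$$
\mathbb E\langle u,v\rangle^\ell=\langle u^{\otimes\ell},\mathbb Ev^{\otimes\ell}\rangle\le(\mathbb E\rho^\ell)^{1/2}\le\alpha^{\ell/2}. \tag{8}
$$

When $\eta=1$, the correlation of $\psi_j(x)$ with $y$ is $\theta\langle u_j,v\rangle$, where $u_j=\mathbb E[\psi_j(x)g]$. This vector does not depend on $v$, and $\|u_j\|\le1$ by Bessel's inequality. By (8), Markov's inequality and a union bound, the failure probability is at most $Qs^{-\varepsilon\ell/2}=o(1)$. ∎

**Corollary 3.6.** We use Chevet's inequality [16, Theorem 8.7.1]. For a standard Gaussian matrix $G$ and bounded sets $\mathcal S,\mathcal T$,

$$
\mathbb E\sup_{a\in\mathcal S,\,t\in\mathcal T}a^TGt\lesssim\mathcal W(\mathcal S)\operatorname{rad}(\mathcal T)+\mathcal W(\mathcal T)\operatorname{rad}(\mathcal S),
$$

where $\mathcal W$ is the Gaussian width and $\operatorname{rad}$ is the largest norm of an element.

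Write $\mathbf X=G\Phi$ and $\mathbf y=\theta Gv+\boldsymbol\epsilon$, with $G$, $v$ and $\boldsymbol\epsilon$ independent. Put $k=\log J\in[1,\ell]$. Let $\mathcal S$ be the unit sphere of $\mathbb R^N$, and let $\mathcal T$ be the convex set with support function $u\mapsto\|\langle u,v\rangle\|_{L^k(v)}$. By (8), $\operatorname{rad}(\mathcal T)\le\sqrt\alpha$. By Jensen's inequality, $\mathcal W(\mathcal T)$ is at most the $L^k$ norm of a standard Gaussian, which is at most $\sqrt k$. Conditioning on $G$ gives

$$
\mathbb E\max_j|a_j^TGv|\le J^{1/k}\,\mathbb E_G\sup_{\|a\|=1}\|a^TGv\|_{L^k(v)}\lesssim\sqrt{N\alpha}+\sqrt k .
$$

Here $N\alpha\le1$, and the noise contributes at most $\sqrt{2\log(2J)}$. ∎

## 5 Conclusion and discussion

Correlated features make sparse regression harder for statistical query algorithms and low-degree tests than the earlier quadratic bounds indicate. In these models, cubic sample size is not enough when the covariance is unknown, and a polynomial gap remains when it is known. The bounds hold with all the data on one machine, so more communication does not remove them.

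We do not know whether the exponents are optimal. They come from one nonnegative tensor, and a better ratio of spectral norm to border rank is a natural route to raising both. Our results leave open whether $\operatorname{poly}(s,\log D)$ samples suffice in polynomial time for every design. It would also be useful to derive the same exponents by reduction from a standard hardness assumption.
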